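# MINIMAX RATES FOR SPARSE KERNEL ADDITIVE SLICED INVERSE REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Kernel additive sliced inverse regression estimates nonlinear dimension reduction directions that are sums of univariate functions. Its known convergence rate contains a diverging factor and requires a fixed kernel, a discrete response and a linear design condition. We remove the factor and all three requirements. We then identify the minimax rate when the kernel weights are learned from the data and the number of predictors grows. With a suitable constraint on the weights, the one-dimensional rate survives with exponentially many predictors, even if each slice holds only two observations. For weights on the simplex, we give an algorithm that attains the corresponding minimax rate in time polynomial in the sample size and linear in the number of predictors.

*Key words and phrases:* Additive model, kernel learning, minimax rate, nonlinear dimension reduction, sliced inverse regression.

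## 1. Introduction

Sufficient dimension reduction (SDR) looks for a few functions of a predictor $X$ that carry all of its information about a response $Y$. Sliced inverse regression (SIR, Li (1991)) searches among linear functions $f$ by maximizing
$$Var(E[f(X)|Y])/Var(f(X)),\tag{1.1}$$
with the numerator estimated from slices of observations having similar responses. Kernel SIR (Wu (2008); Yeh, Huang, and Lee (2009)) lets $f$ range over a reproducing kernel Hilbert space (RKHS). Its consistency was proved by Wu, Liang, and Mukherjee (2013).

Lian and Wang (2016) obtained a rate. If the kernel's eigenvalues decay like $k^{-d}$, the response is discrete and a linear design condition holds, then the first direction has squared $L^2$ error $O_p(c_nn^{-d/(d+1)})$ for any $c_n\to\infty$. They left open whether $c_n$ is needed. They also introduced sparse kernel additive SIR (SKASIR), which learns one kernel weight for each of the $p$ predictors. Both its asymptotic theory and its computation for large $p$ were posed as open problems.

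For fixed kernels, Fan and Lian (2016) studied minimax rates in kernel canonical correlation analysis. For generalized SIR, Choi, Tang, and Li (2026) improved the rate $n^{-1/4}$ of Li and Song (2017) to nearly $n^{-1/3}$. Those two rates are in the RKHS norm under a source condition, so they are not directly comparable with ours. In high dimensions, minimax rates are known for linear SIR (Tan, Shi, and Yu (2020)), and risk consistency is known for sparse additive canonical correlation analysis (Balakrishnan, Puniyani, and Lafferty (2012)). The rates closest to ours are the regression rates of Suzuki (2011) and Yuan and Zhou (2016), which assume limited dependence among the components. We know of no convergence rate for SKASIR.

In Section 2 we prove a finite-sample risk bound for the first $r$ directions of SKASIR, with a matching minimax lower bound. The upper bound allows continuous responses and arbitrarily dependent predictors, and it uses no linear design condition. Its single-kernel case removes $c_n$ from the theorem of Lian and Wang. In Section 3 we show that, for their simplex constraint, the same bound is attained in polynomial time. Section 4 gives examples and Section 5 discusses limitations. The theorems are proved in the supplementary material that follows the discussion.

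## 2. Convergence Rate with Learned Kernel Weights

We begin with the estimator. Write $x=(x_1,\dots,x_p)$, and let $K_j$ be a measurable kernel depending only on the $j$th predictor, with separable RKHS $\mathcal H_j$. Each $x_j$ may be a vector, so $p=1$ is ordinary kernel SIR with any kernel. Let $\mathcal H=\mathcal H_1+\dots+\mathcal H_p$. For a fixed $q\in(0,1]$, consider
$$K_w=\sum_jw_jK_j,\qquad w\in\mathcal W_q=\Big\{w:\ w_j\ge0,\ \sum_jw_j^q=1\Big\}.$$
Lian and Wang used $q=1$ and suggested $q<1$ as a way to obtain sparser weights.

The RKHS norm of $K_w$ is given by $\|g\|_w^2=\min\sum_j\|g^{(j)}\|_{\mathcal H_j}^2/w_j$, the minimum being over decompositions $g=\sum_jg^{(j)}$. Minimizing over $w$ by Hölder's inequality, as in Micchelli and Pontil (2005), gives
$$\Omega(g):=\inf_{w\in\mathcal W_q}\|g\|_w=\inf_{g=\sum_jg^{(j)}}\Big(\sum_j\|g^{(j)}\|_{\mathcal H_j}^\tau\Big)^{1/\tau},\qquad\tau=\frac{2q}{1+q}.\tag{2.1}$$
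A bound on $\Omega(g)$ therefore expresses both smoothness and approximate sparsity.

We treat covariance operators as bilinear forms,
$$\Sigma(g,g')=Cov(g(X),g'(X)),\qquad\Gamma(g,g')=Cov(E[g(X)|Y],E[g'(X)|Y]).$$
Put $\|g\|^2=\Sigma(g,g)$. Let $\overline{\mathcal H}$ be the closure of $\mathcal H$ under $\|\cdot\|$, in which functions differing by a constant are identified.

An i.i.d. sample $(X_i,Y_i)$, $i\le n$, is divided into $H$ slices of sizes $n_1,\dots,n_H$. Let $\mathbf J_{ii'}=1/n_h$ when $i$ and $i'$ both belong to slice $h$, and $\mathbf J_{ii'}=0$ otherwise. If $\tilde{\mathbf g}$ is the vector of values $g(X_i)$ minus their average, the sample forms are
$$\Sigma_n(g,g')=n^{-1}\tilde{\mathbf g}^T\tilde{\mathbf g}',\qquad\Gamma_n(g,g')=n^{-1}\tilde{\mathbf g}^T\mathbf J\tilde{\mathbf g}'.$$

For given $w$ and $s>0$, kernel SIR solves $\Gamma_nf=\mu(\Sigma_n+sI)f$ in the RKHS of $K_w$. Let $\mathbf K_j$ and $\mathbf K_w$ be the centered Gram matrices. The nonzero eigenvalues of this problem are those of
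$$\mathbf A(w)=\mathbf J\mathbf K_w(\mathbf K_w+ns\mathbf I)^{-1}\mathbf J.$$
Let $\hat\mu_1\ge\hat\mu_2\ge\cdots$ be the eigenvalues of $\mathbf A(w)$, with orthonormal eigenvectors $\boldsymbol\theta_l$. The eigenfunctions are
$$\hat f_l=\Big(\frac n{\hat\mu_l}\Big)^{1/2}\sum_ic_{li}\{K_w(\cdot,X_i)-\overline{K_w(\cdot,X)}\},\qquad\mathbf c_l=(\mathbf K_w+ns\mathbf I)^{-1}\mathbf J\boldsymbol\theta_l,\tag{2.2}$$
where the long bar is a sample average and $\hat f_l=0$ if $\hat\mu_l=0$. The nonzero $\hat f_l$ are orthonormal for $\Sigma_n+s\langle\cdot,\cdot\rangle_w$.

Put $\Phi_k(w)=\hat\mu_1+\dots+\hat\mu_k$. The quotient trace problem that defines SKASIR is the maximization of $\Phi_r$. We allow any measurable $\hat w\in\mathcal W_q$ with
$$\Phi_r(\hat w)\ge\max_{w\in\mathcal W_q}\Phi_r(w)-s,\tag{2.3}$$
and take $\hat F=(\hat f_1,\dots,\hat f_r)$ from (2.2) at $w=\hat w$.

With $p_0=n^{q/(1+q)}$, our rate is
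$$\rho=\begin{cases}p^{(d-1/q)_+/(d+1)}\,n^{-d/(d+1)},&p\le p_0,\\[4pt] n^{-d/(d+1)}+\Big\{\dfrac{\log(ep/p_0)}n\Big\}^{1/(1+q)},&p>p_0.\end{cases}\tag{2.4}$$
We impose four conditions, with constants $\kappa,L\ge1$, $d>1$ and $\gamma>0$.

(A) $K_j(x,x)\le\kappa$ for all $j$ and $x$.

(B) The eigenvalues of $Cov(K_j(\cdot,X))$ satisfy $\lambda_{jk}\le Lk^{-d}$ for all $j$ and $k$.

(C) There are $\Sigma$-orthonormal $f_1,\dots,f_r\in\overline{\mathcal H}$ and numbers $\mu_1\ge\dots\ge\mu_r\ge\gamma$ with $\Gamma(f_l,g)=\mu_l\Sigma(f_l,g)$ for all $g\in\overline{\mathcal H}$. If $g\in\overline{\mathcal H}$ is $\Sigma$-orthogonal to every $f_l$, then $\Gamma(g,g)\le(\mu_r-\gamma)\|g\|^2$.

(D) The slices are determined by $Y_1,\dots,Y_n$, and for some nonrandom $\alpha\in[0,1/2]$,
$$\sum_h\frac{n_h}n\Big(\frac1{n_h}-\alpha\Big)^2\le L\rho\quad\text{almost surely}.$$

Conditions (A) and (B) concern one predictor at a time. Condition (C) defines the target $F=(f_1,\dots,f_r)$ as the leading additive solutions of (1.1), and asks for a gap only after the $r$th eigenvalue. Condition (D) restricts the slicing scheme, which the statistician chooses.

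A linear design condition is one way to ensure that $F$ belongs to the SDR space, but it is not needed for estimating $F$. Another way is for the $f_l$ to be eigenfunctions over all of $L^2(P_X)$, which is automatic when $\mathcal H$ is dense. For centered $f_l$ we then have $\mu_lf_l(X)=E[E(f_l(X)|Y)|X]$, so $f_l$ is measurable with respect to every sufficient $\sigma$-field; see Lee, Li, and Chiaromonte (2013).

We measure the error by
$$\ell(\hat F,F)=\min_O\sum_{l=1}^r\|\hat f_l-(FO)_l\|^2,$$
where $O$ ranges over the $r\times r$ orthogonal matrices. For $r=1$, $O$ is a sign. Let $\bar f_l(y)=E[f_l(X)|Y=y]-Ef_l(X)$ and $\bar{\mathbf f}_l=(\bar f_l(Y_i))_{i\le n}$. The approximation error and the slicing error are
$$a(s)=\sum_{l=1}^r\inf_{g\in\mathcal H}\{\|g-f_l\|^2+s\Omega(g)^2\},\qquad\eta_n=\frac1n\sum_{l=1}^rE|(\mathbf I-\mathbf J)\bar{\mathbf f}_l|^2.$$

**Theorem 1.** *Assume* (A)–(D). *There are constants $C_0,C_1$, depending only on $(\kappa,L,d,q,r,\gamma)$, such that whenever $C_0\rho\le s\le1$,*
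$$E\,\ell(\hat F,F)\le C_1\{a(s)+\eta_n\}.\tag{2.5}$$
*In particular, if $\Omega(f_l)\le R$ for all $l$ and $s=C_0\rho\le1$, then*
$$E\,\ell(\hat F,F)\le C_1(C_0rR^2\rho+\eta_n).$$

The slicing error is harmless for a wide range of schemes.

**Proposition 1.** (i) *If $Y$ takes at most $Ln\rho$ values and the slices are its level sets, then* (D) *holds and $\eta_n=0$.*

(ii) *Let $Y$ be real, and cut the ordered sample into slices of $n_0\ge2$ observations, the last slice absorbing the remainder. Then* (D) *holds and $\eta_n\le2\Lambda n_0/n$, where*
$$\Lambda=\sup_{k,\ y_1<\dots<y_k}\sum_i\sum_l\{\bar f_l(y_{i+1})-\bar f_l(y_i)\}^2.$$
*For a fixed distribution, $\eta_n\to0$ whenever $n_0/n\to0$, even if $\Lambda=\infty$.*

**Proof.** In (i), take $\alpha=0$. The sum in (D) is at most $H/n$, and $\bar f_l$ is constant on each slice.

In (ii), take $\alpha=1/n_0$. Only the last slice contributes to the sum in (D), and it contributes at most $1/n\le\rho$. The sum of squares within a slice is at most $2n_0$ times the squared diameter of the values of $(\bar f_1,\dots,\bar f_r)$ in that slice. Since the slices are ordered, these squared diameters add up to at most $\Lambda$. For the last claim, approximate each $\bar f_l$ in $L^2(P_Y)$ by a step function and use the fact that $\mathbf I-\mathbf J$ is a projection. ∎

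The assumptions of Theorem 1 of Lian and Wang (2016) imply ours with $p=r=1$, $f_1\in\mathcal H$ and $\eta_n=0$. With the eigenfunctions scaled as above, their choice $s=c_nn^{-d/(d+1)}$ in (2.5) recovers their result. The choice $s=C_0n^{-d/(d+1)}$ gives
$$E\min_{c\in\{-1,1\}}\|c\hat f_1-f_1\|^2=O(n^{-d/(d+1)}).$$
For a continuous response with $\Lambda$ bounded, the rate $\rho$ holds for every slice size from $2$ up to order $n\rho$. Slices of bounded size were studied for linear SIR by Hsing and Carroll (1992) and Zhu and Ng (1995).

No estimator improves on $\rho$.

**Theorem 2.** *Suppose that the predictors are independent,* (A) *holds, and $L^{-1}k^{-d}\le\lambda_{jk}\le Lk^{-d}$. Let $\mathcal P(R,\gamma)$ contain the laws of $(X,Y)$ with this marginal for $X$ under which $Y$ takes $2r$ values,* (C) *holds, and $\Omega(f_l)\le R$ for all $l$. There are $R,\gamma,c>0$, depending only on $(\kappa,L,d,q,r)$, such that for all $n$ and $p$ with $\rho\le1$,*
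$$\inf_{\tilde F}\sup_{P\in\mathcal P(R,\gamma)}E_P\,\ell(\tilde F,F)\ge c\rho,$$
*the infimum being over all estimators.*

The lower bound persists for larger $R$ and smaller $\gamma$. Thus $\rho$ is the minimax rate, including its logarithm, and SKASIR attains it.

Both branches of (2.4) have counterparts in regression. For $q=1$, the first appears in Suzuki (2011). The second agrees with the rate of Yuan and Zhou (2016) over $\ell_\tau$ balls when $\log(ep/p_0)\asymp\log p$. Their upper bound assumes a restricted eigenvalue condition and uniformly bounded eigenfunctions, and Theorem 1 needs neither.

## 3. Computation of Sparse Kernel Additive SIR

Let $q=1$. The criterion $\Phi_r$ need not be concave, but the full trace $\Phi_n$ is. This concavity is familiar from kernel learning for discriminant analysis (Kim, Magnani, and Boyd (2006); Ye, Ji, and Chen (2008)). We use $\Phi_n$ to find a starting point and then increase $\Phi_r$, in both stages by the steps of Frank and Wolfe (1956).

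An *ascent of order $k$* repeats the following. At the current $w$, compute
$$D_j=ns\sum_{l\le k}\mathbf c_l^T\mathbf K_j\mathbf c_l,\qquad j=1,\dots,p,$$
and stop if
$$\max_jD_j\le\sum_jw_jD_j+s.\tag{3.1}$$
Otherwise replace $w$ by $(1-\zeta)w+\zeta e_j$, where $j$ maximizes $D_j$, $e_j$ is the $j$th vertex of the simplex, and $\zeta=s^3/(2\kappa^2H)$.

The algorithm starts at $e_1$, runs an ascent of order $n$, continues with an ascent of order $r$, and returns (2.2).

**Theorem 3.** *Let $q=1$, assume* (A)–(D), *and let $C_0\rho\le s\le1$. Each ascent stops after at most $4\kappa^2H^2s^{-4}$ updates. If $Ha(s)\le c_0$, the output satisfies* (2.5). *Here $C_0,C_1$ and $c_0>0$ depend only on $(\kappa,L,d,r,\gamma)$.*

An update needs one eigendecomposition of order $n$ and $O(n^3+pn^2)$ further operations. Since $s\ge1/n$, the total cost is polynomial in $n$ and linear in $p$.

Suppose that $\Omega(f_l)\le R$ and $s=C_0\rho\to0$. The condition $Ha(s)\le c_0$ then holds eventually for a response with a fixed number of values. For a continuous response with $\Lambda$ bounded, it holds if $H$ is a small multiple of $1/s$, and Proposition 1 still gives $\eta_n=O(\rho)$. In both cases the algorithm attains the minimax rate.

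The output need not be a global maximizer. As in other nonconvex problems (Loh and Wainwright (2015)), we show that a suitable stationary point is just as accurate.

## 4. Examples

Let the predictors have bounded marginal densities on $[0,1]$, with arbitrary dependence, and let each $K_j$ be the second order Sobolev kernel. Then $d=4$. Take centered, orthonormal additive functions $f_1,\dots,f_r$ with $\Omega(f_l)\le R$. Let $Y\in[0,1]$ have conditional density
$$1+\sum_{l=1}^r(2\mu_l)^{1/2}f_l(x)\cos(\pi ly),$$
where $\mu_1\ge\dots\ge\mu_r>0$ are small enough to keep it positive. Then $Y\perp X|F(X)$ and $\Gamma(g,g)=\sum_l\mu_l\Sigma(f_l,g)^2$, so (C) holds with $\gamma=\mu_r$. Also $\bar f_l(y)=(2\mu_l)^{1/2}\cos(\pi ly)$, so $\Lambda$ is finite.

For $q=1$, the rate is $p^{3/5}n^{-4/5}$ when $p\le\sqrt n$, and $\{\log(ep/\sqrt n)/n\}^{1/2}$ when $p>\sqrt n$. For $q=1/8$, it is $n^{-4/5}$ as long as $\log p=O(n^{1/10})$. In general, any $q<1/d$ preserves the one-dimensional rate while $\log p=O(n^{(1-dq)/(d+1)})$.

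Dropping the linear design condition matters even when $p=1$ and $X$ is uniform. There $\mathcal H$ is dense in $L^2(P_X)$, so that condition would make the square integrable functions of the indices a finite-dimensional space. This is impossible for a nonconstant continuous index.

## 5. Conclusion and Discussion

We have found the minimax rate for sparse additive dimension reduction over balls of $\Omega$, and shown that SKASIR attains it with a single smoothing parameter. The result extends the theorem of Lian and Wang to learned kernels, growing dimension, several directions and continuous responses, and it removes their diverging factor.

Several questions remain. Our choice of $s$ involves unknown constants, and we have not optimized the dependence on $R$, $r$ or $\gamma$. Theorem 2 does not address the sharpness of $\eta_n$, or of $a(s)$ for targets outside $\mathcal H$. We have no efficient algorithm for $q<1$, and the algorithm for $q=1$ has not been studied numerically. Finally, recovering the set of relevant predictors would require assumptions on their dependence that we do not make.

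## Supplementary Materials

### S.1. Notation and tools

The letters $C$ and $c$ denote positive constants depending only on $(\kappa,L,d,q,r,\gamma)$. In S.2–S.4 we have $\rho\le s\le1$. Put $u=\log(ep/p_0)$ if $p>p_0$, and $u=0$ otherwise. From (2.4) and $\rho\le1$,
$$u\le n,\qquad n\rho\ge\max\{n^{1/(d+1)},\ \min(p,p_0),\ u\}.\tag{S.1}$$

For a function $g$, let $\mathbf g$ have entries $g_i=g(X_i)-Eg(X)$, and let $\bar{\mathbf g}$ have entries $\bar g_i=E[g_i|Y_i]$. All these entries are bounded by $2\sqrt\kappa\,\Omega(g)$. Also $\|g\|\le\sqrt\kappa\,\Omega(g)$ and $\Omega(g+g')\le C\{\Omega(g)+\Omega(g')\}$. Write $\langle\cdot,\cdot\rangle_n$ for $n^{-1}$ times the Euclidean inner product, and $|\cdot|_n$ for its norm. Let $\boldsymbol\sigma$ be a vector of independent random signs.

We use the following standard results.

*Symmetrization and contraction* (Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12). Let $k\ge1$. For independent processes $\xi_i$, the $L^k$ norm of $\sup|\sum_i(\xi_i-E\xi_i)|$ is at most twice that of $\sup|\sum_i\sigma_i\xi_i|$. Applying $b$-Lipschitz maps that vanish at zero to the $\xi_i$ multiplies the latter norm by at most $2b$.

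*Talagrand's inequality* (Bousquet (2002)). Let $S$ be the supremum of the absolute sample means of a separable class of centered functions, each bounded by $b$ and of variance at most $s$. With probability at least $1-e^{-t}$, $S\le2ES+C(\sqrt{st/n}+bt/n)$.

*Packing and testing* (Massart (2007), Lemma 4.10 and Corollary 2.18). If $1\le D\le N/4$, an $N$-set has a family $\Theta$ of $D$-subsets whose pairwise symmetric differences exceed $D/2$, with $\log|\Theta|\ge0.233D\log(N/D)$. If laws indexed by $\Theta$ have pairwise Kullback–Leibler divergences at most $\frac12\log|\Theta|$, then every test among them errs with probability at least $0.15$ under one of the laws.

### S.2. Two lemmas

Let $\mathcal B=\{g\in\mathcal H:\Omega(g)\le1,\ \|g\|^2\le s\}$ and $S=\sup_{g\in\mathcal B}|\langle\boldsymbol\sigma,\mathbf g\rangle_n|$. The first lemma uses Maurey's sampling argument, in the localized form of Bellec (2019), applied here to blocks of eigenvectors.

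**Lemma 1.** *For $k=n\rho$, $(ES^k)^{1/k}\le C\sqrt{\rho s}$.*

**Proof.** Throughout, $m$ ranges over the powers of two in $[1,n]$.

*Step 1: sample eigenvalues.* Let $\phi_j(x)=K_j(\cdot,x)-EK_j(\cdot,X)$. Let $\hat\lambda_{j1}\ge\hat\lambda_{j2}\ge\cdots$ be the eigenvalues of $n^{-1}\sum_i\phi_j(X_i)\otimes\phi_j(X_i)$, an operator of rank at most $n$. Let $P_{jm}$ project onto the orthogonal complement of the first $\lfloor m/2\rfloor$ population eigenvectors. Ky Fan's principle gives
$$\frac m2\hat\lambda_{jm}\le\frac1n\sum_i\|P_{jm}\phi_j(X_i)\|_{\mathcal H_j}^2.$$
The summands lie in $[0,4\kappa]$ and have mean at most $Cm^{1-d}$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$,
$$\hat\lambda_{jm}\le C\Big\{m^{-d}+\frac{\log(epn)}{nm}\Big\}\quad\text{for all }j,m.\tag{S.2}$$
In Steps 2–4 we fix predictors satisfying (S.2).

*Step 2: a bound over subspaces.* Let $U_{jm}\subset R^n$ be spanned by the vectors $\mathbf g$ of the sample eigenfunctions $g\in\mathcal H_j$ of ranks $m,\dots,2m-1$. For a set $\mathcal A$ of pairs $(j,m)$, put $c(\mathcal A)=\sum_{\mathcal A}(m+u)$, and let $\Pi_{\mathcal A}$ project onto $\sum_{\mathcal A}U_{jm}$. Its rank is at most $c(\mathcal A)$. With $\boldsymbol\xi$ an independent standard normal vector,
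$$Ee^{|\Pi_{\mathcal A}\boldsymbol\sigma|^2/4}=Ee^{\boldsymbol\xi^T\Pi_{\mathcal A}\boldsymbol\sigma/\sqrt2}\le Ee^{|\Pi_{\mathcal A}\boldsymbol\xi|^2/4}\le2^{c(\mathcal A)/2}.$$
Hence $Z=\max_{\mathcal A}\{|\Pi_{\mathcal A}\boldsymbol\sigma|^2-8c(\mathcal A)\}\ge0$ satisfies
$$Ee^{Z/4}\le\sum_{\mathcal A}e^{-c(\mathcal A)}\le\exp\Big(\sum_{j,m}e^{-m-u}\Big)\le e^{\min(p,p_0)}.$$
By Jensen's inequality and (S.1), $EZ\le4n\rho$.

*Step 3: sampling.* Write $g\in\mathcal B$ as $\sum_jg^{(j)}$, where $b_j=\|g^{(j)}\|_{\mathcal H_j}$ satisfies $\sum_jb_j^\tau\le2$. Then $\mathbf g=\sum_{j,m}\mathbf g_{jm}$, with $\mathbf g_{jm}\in U_{jm}$ and $a_{jm}:=|\mathbf g_{jm}|_n\le b_j\hat\lambda_{jm}^{1/2}$. Define
$$\psi(t,a)=\min\{t/n,\ a\sqrt{t/n}\},\qquad\Psi=\sum_{j,m}\psi(m+u,a_{jm}).$$
Include the pairs in a random set $\mathcal A$ independently, with probabilities $\pi_{jm}=\min\{1,a_{jm}\sqrt{n/(m+u)}\}$. Put $\mathbf g^*=\sum_{\mathcal A}\mathbf g_{jm}/\pi_{jm}$. Writing $E^*$ for expectation over $\mathcal A$,
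$$E^*\mathbf g^*=\mathbf g,\qquad E^*|\mathbf g^*|_n^2\le|\mathbf g|_n^2+\Psi,\qquad E^*c(\mathcal A)=n\Psi.$$
The middle inequality uses the independence of the inclusions, and requires no orthogonality between the subspaces. By the Cauchy–Schwarz inequality,
$$|\langle\boldsymbol\sigma,\mathbf g\rangle_n|\le E^*\big(|\mathbf g^*|_n|\Pi_{\mathcal A}\boldsymbol\sigma|_n\big)\le(|\mathbf g|_n^2+\Psi)^{1/2}(8\Psi+Z/n)^{1/2}.\tag{S.3}$$

*Step 4: $\Psi\le C\rho$.* The function $\psi$ is increasing and subadditive in each argument. So (S.2) gives $\Psi\le C(\Psi_1+\Psi_2+\Psi_3)$, where
$$\Psi_1=\sum_{j,m}\psi(m,b_jm^{-d/2}),\quad\Psi_2=\sum_{j,m}\psi(u,b_jm^{-d/2}),\quad\Psi_3=\sum_{j,m}\frac{b_j}n\Big\{\frac{(m+u)\log(epn)}m\Big\}^{1/2}.$$
Put $t_j=\sqrt n\,b_j$. Summing the geometric series on either side of $m=t_j^{2/(d+1)}$,
$$\Psi_1=\frac1n\sum_{j,m}\min\{m,t_jm^{(1-d)/2}\}\le\frac Cn\sum_j\min\{t_j^{2/(d+1)},t_j\}.$$
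If $q\le1/d$, then $\tau\le2/(d+1)$, and so $\Psi_1\le Cn^{-d/(d+1)}$. If $q>1/d$, Hölder's inequality gives $\Psi_1\le Cp^{(d-1/q)/(d+1)}n^{-d/(d+1)}$. In that case the last minimum is also at most $t_j^\tau$, which gives $\Psi_1\le Cn^{-1/(1+q)}$. Thus $\Psi_1\le C\rho$ in every case.

Bounding a minimum by a weighted geometric mean,
$$\Psi_2\le(u/n)^{1-\tau/2}\sum_{j,m}b_j^\tau m^{-d\tau/2}\le C(u/n)^{1/(1+q)}\le C\rho.$$
Finally, $\sum_jb_j\le C$ and $\log(epn)\le u+2\log(en)$. Hence $\Psi_3\le C\{u+\log^2(en)\}/n\le C\rho$ by (S.1).

*Step 5: conclusion.* Symmetrization and contraction give $E\sup_{\mathcal B}|\mathbf g|_n^2\le s+C\,ES$. Since $S\le2\sqrt\kappa$ when (S.2) fails, (S.3) yields
$$ES\le C\sqrt\rho\,(s+ES)^{1/2}+C/n.$$
Hence $ES\le C\sqrt{\rho s}$. Integrating Talagrand's inequality gives $(ES^k)^{1/k}\le C(\sqrt{\rho s}+\sqrt{sk/n}+k/n)$, which proves the lemma. ∎

When slices are small, $\Gamma_n$ is not consistent for $\Gamma$. It estimates instead
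$$\Gamma_\alpha=\alpha\Sigma+(1-\alpha)\Gamma.$$
This form has the same eigenfunctions, eigenvalues $\nu_l=\alpha+(1-\alpha)\mu_l\in[\gamma,1]$ for $l\le r$, and a gap of at least $\gamma/2$. Define
$$B_n(g',g)=\langle\bar{\mathbf g}',(\mathbf I-\mathbf J)\bar{\mathbf g}\rangle_n,\qquad N(g)^2=\|g\|^2+s\Omega(g)^2.$$
The form $B_n$ is positive semidefinite.

**Lemma 2.** *Fix $f_1^\circ,\dots,f_r^\circ\in\mathcal H$, and put $\delta=C\sqrt{\rho/s}$ for a sufficiently large $C$. With probability at least $1-Ce^{-n\rho}$, the following hold for all $g\in\mathcal H$, all $l\le r$, and both $\mathcal E=\Sigma_n-\Sigma$ and $\mathcal E=\Gamma_n+B_n-\Gamma_\alpha$:*
$$|\mathcal E(g,g)|\le\delta N(g)^2,\qquad|\mathcal E(f_l^\circ,g)|\le\delta\sqrt s\,\Omega(f_l^\circ)N(g),\qquad B_n(g,g)\le(1+\delta)N(g)^2.$$

**Proof.** Let $g$ range over $\mathcal B$. Let $g'$ be either $g$ itself or a fixed function with $\Omega(g')\le1$. Consider
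$$T_1=\langle\mathbf 1,\mathbf g\rangle_n,\qquad T_2=\langle\mathbf g',\mathbf g\rangle_n-\Sigma(g',g),\qquad T_3=\langle\bar{\mathbf g}',\bar{\mathbf g}\rangle_n-\Gamma(g',g),$$
$$T_4=\frac1n\sum_{i\ne i'}\mathbf J_{ii'}(g'_ig_{i'}-\bar g'_i\bar g_{i'}).$$
We claim that the supremum of the absolute value of each has $L^k$ norm at most $C(ES^k)^{1/k}$. For $T_1$ and $T_2$ this follows from symmetrization and contraction. For $T_3$ we also apply Jensen's inequality to
$$\langle\boldsymbol\sigma,\bar{\mathbf g}\rangle_n=E[\langle\boldsymbol\sigma,\mathbf g\rangle_n\mid\boldsymbol\sigma,Y_1,\dots,Y_n].$$

For $T_4$ we use the averaging device of Hoeffding (1963). In each slice with $n_h\ge2$, draw uniformly a set of $\lfloor n_h/2\rfloor$ disjoint ordered pairs. Give each pair the weight $\omega_{ii'}=(n_h-1)/\lfloor n_h/2\rfloor\le2$. If $\mathcal M$ is the set of all drawn pairs, then $T_4$ is the average over $\mathcal M$ of
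$$\frac1n\sum_{(i,i')\in\mathcal M}\omega_{ii'}(g'_ig_{i'}-\bar g'_i\bar g_{i'}).$$
By Jensen's inequality it suffices to bound this process. Given the responses and $\mathcal M$, its terms are independent and centered, so we may symmetrize. If $g'$ is fixed, contraction removes the bounded multipliers $\omega_{ii'}g'_i$. If $g'=g$, write $2g_ig_{i'}=(g_i+g_{i'})^2-g_i^2-g_{i'}^2$ and apply contraction to each square.

By the triangle inequality, what remains is a bounded number of Rademacher sums of the $g_i$, each over distinct indices. Adding the missing indices can only increase the conditional $k$th moment of the supremum. This proves the claim.

Now use Lemma 1 and Markov's inequality with $k=n\rho$. With probability at least $1-Ce^{-n\rho}$, all four suprema are at most $C\sqrt{\rho s}$, both for $g'=g$ and for each $g'=f_l^\circ/\Omega(f_l^\circ)$ with $f_l^\circ\ne0$. In particular, $|\mathbf g|_n+|\bar{\mathbf g}|_n\le C\sqrt s$ on $\mathcal B$. Direct expansion gives
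$$(\Sigma_n-\Sigma)(g',g)=T_2-\langle\mathbf 1,\mathbf g'\rangle_nT_1,$$
$$(\Gamma_n+B_n-\Gamma_\alpha)(g',g)=\alpha T_2+(1-\alpha)T_3+T_4-\langle\mathbf 1,\mathbf g'\rangle_nT_1+\frac1n\sum_i(\mathbf J_{ii}-\alpha)(g'_ig_i-\bar g'_i\bar g_i).$$
By (D) and the Cauchy–Schwarz inequality, the last term is at most $C\sqrt\rho\,(|\mathbf g|_n+|\bar{\mathbf g}|_n)\le C\sqrt{\rho s}$ in absolute value. So $|\mathcal E(g',g)|\le\delta s$ on $\mathcal B$. Also $B_n(g,g)\le|\bar{\mathbf g}|_n^2\le(1+\delta)s$ there. For a general nonzero $g$, apply these bounds to $\sqrt s\,g/N(g)\in\mathcal B$. ∎

### S.3. Proof of Theorem 1

A bilinear form applied to two $r$-tuples denotes the $r\times r$ matrix of its values. For any $g\in\mathcal H$ we have $1\le\|g-f_1\|+\sqrt\kappa\,\Omega(g)$, so $s\le2\kappa a(s)$. Choose a nonrandom $F^\circ=(f_1^\circ,\dots,f_r^\circ)$ with
$$a:=\sum_l\{\|f_l^\circ-f_l\|^2+s\Omega(f_l^\circ)^2\}\le2a(s),$$
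and put $\varepsilon^2=a+\operatorname{tr}B_n(F^\circ,F^\circ)$. Since $EB_n(g,g)\le\|g\|^2$,
$$E\varepsilon^2\le3a+2\eta_n.\tag{S.4}$$

In Steps 1–3 we work on the event of Lemma 2 and assume $\varepsilon\le\varepsilon_0$, a small constant. Taking $C_0$ large makes $\delta\le\varepsilon_0$ as well. The constants $C$ in these steps do not depend on $\varepsilon_0$ or $C_0$.

*Step 1: a comparison point.* Lemma 2, condition (C), and the Cauchy–Schwarz inequality for $B_n$ give, for all $g\in\mathcal H$,
$$|\Sigma_n(f_l^\circ,g)-\Sigma(f_l,g)|+|\Gamma_n(f_l^\circ,g)-\nu_l\Sigma(f_l,g)|\le C\varepsilon N(g).\tag{S.5}$$
In particular, $\Sigma_n(F^\circ,F^\circ)=I+O(\varepsilon)$. Define
$$V=(v_1,\dots,v_r)=F^\circ\Sigma_n(F^\circ,F^\circ)^{-1/2},\qquad M=\Gamma_n(V,V).$$
Then $\Sigma_n(V,V)=I$, $0\preceq M\preceq I$, and (S.5) holds with $v_l$ in place of $f_l^\circ$. Moreover,
$$M=\operatorname{diag}(\nu_l)+O(\varepsilon),\qquad\|v_l-f_l\|\le C\varepsilon,\qquad s\Omega(v_l)^2\le Ca.\tag{S.6}$$

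If $P=s\langle V,V\rangle_w$ is finite, then $V(I+P)^{-1/2}$ is orthonormal for $\Sigma_n+s\langle\cdot,\cdot\rangle_w$. By Ky Fan's principle,
$$\Phi_r(w)\ge\operatorname{tr}\{M(I+P)^{-1}\}\ge\operatorname{tr}M-s\sum_l\|v_l\|_w^2.\tag{S.7}$$
Choose $w^{(l)}\in\mathcal W_q$ with $\|v_l\|_{w^{(l)}}\le2\Omega(v_l)$, and set $w_j^*=\{r^{-1}\sum_l(w_j^{(l)})^q\}^{1/q}$. Then $w^*\in\mathcal W_q$ and $w^*\ge r^{-1/q}w^{(l)}$ coordinatewise, so
$$s\sum_l\|v_l\|_{w^*}^2\le Ca.\tag{S.8}$$

*Step 2: a sufficient condition for accuracy.* For every $w\in\mathcal W_q$ and every $g$ in its RKHS, Lemma 2 gives
$$\Sigma_n(g,g)+s\|g\|_w^2\ge(1-\delta)N(g)^2,\qquad\Gamma_n(g,g)\le\Gamma_\alpha(g,g)+\delta N(g)^2.\tag{S.9}$$
Apply the min–max principle to the functions that are $\Sigma$-orthogonal to $f_1,\dots,f_{l-1}$. This gives $\hat\mu_l\le(\nu_l+\delta)/(1-\delta)\le\nu_l+4\delta$ for $l\le r$.

Now let $w$ be any weight with
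$$\Phi_r(w)\ge\sum_{l\le r}\nu_l-\gamma/8.\tag{S.10}$$
For small $\varepsilon_0$ it follows that $\hat\mu_r\ge\nu_r-\gamma/4>0$. Write the corresponding eigenfunctions as
$$\hat F=VQ+G,\qquad Q=\Sigma_n(V,\hat F),\qquad G=(G_1,\dots,G_r).$$
Then $\Sigma_n(V,G)=0$, and the normalization of $\hat F$ reads
$$I=Q^TQ+\Sigma_n(G,G)+s\langle\hat F,\hat F\rangle_w.$$
So the singular values of $Q$ are at most one. Put
$$z_1^2=\sum_l\|G_l\|^2,\qquad z_2^2=s\sum_l\|\hat f_l\|_w^2,\qquad z^2=z_1^2+z_2^2+\varepsilon^2,$$
$$t=\operatorname{tr}(I-Q^TQ)=\operatorname{tr}\Sigma_n(G,G)+z_2^2.$$
By (S.6), $N(G_l)\le Cz$. Lemma 2 then gives $|t-z_1^2-z_2^2|\le C\delta z^2$.

Using $\Sigma_n(V,G)=0$ in (S.5), we get, for all $l,l'\le r$,
$$|\Sigma(f_{l'},G_l)|+|\Gamma_n(v_{l'},G_l)|\le C\varepsilon z.\tag{S.11}$$
By (C), $\Gamma_\alpha(g,g)\le(\nu_r-\gamma/2)\|g\|^2+\sum_l\Sigma(f_l,g)^2$. Together with (S.9) and (S.11), this yields
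$$\operatorname{tr}\Gamma_n(G,G)\le(\nu_r-\gamma/2)z_1^2+C(\varepsilon^2+\delta)z^2.$$

Suppose, in addition to (S.10), that
$$(\nu_r-\gamma/4)\,t\le\operatorname{tr}\Gamma_n(G,G)+C\varepsilon z.\tag{S.12}$$
Combining these inequalities gives $(\gamma/4)z^2\le C(\varepsilon^2+\delta)z^2+C\varepsilon z$. For small $\varepsilon_0$, this forces $z\le C\varepsilon$.

Let $O$ be an orthogonal polar factor of $Q$. Since $(1-x)^2\le1-x^2$ on $[0,1]$, the squared Frobenius norm of $Q-O$ is at most $t\le Cz^2$. Finally,
$$\hat F-FO=G+V(Q-O)+(V-F)O.$$
We conclude that (S.10) and (S.12) together imply $\ell(\hat F,F)\le C\varepsilon^2$.

*Step 3: the maximizer.* By (2.3), (S.7) and (S.8), $\Phi_r(\hat w)\ge\operatorname{tr}M-C\varepsilon^2$. With (S.6), this gives (S.10). On the other hand, (S.11) gives
$$\Phi_r(\hat w)=\operatorname{tr}\Gamma_n(\hat F,\hat F)\le\operatorname{tr}M-\operatorname{tr}\{M(I-QQ^T)\}+\operatorname{tr}\Gamma_n(G,G)+C\varepsilon z.$$
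Here $I-QQ^T$ is positive semidefinite with trace $t$, and $M\succeq(\nu_r-\gamma/4)I$. Since $\varepsilon\le z$, (S.12) follows.

*Step 4: expectation.* On the event of Lemma 2, (S.9) gives $\|\hat f_l\|^2\le2$ whatever the value of $\varepsilon$. Thus $\ell(\hat F,F)\le6r\le C\varepsilon^2$ when $\varepsilon>\varepsilon_0$ as well.

Off that event, $\|\hat f_l\|^2\le\kappa/s\le\kappa n$. By (S.1), this part contributes at most $Cne^{-n\rho}\le C/n\le Ca$ to the risk. Now (S.4) proves (2.5). The last assertion of the theorem follows from $a(s)\le rR^2s$. ∎

### S.4. Proof of Theorem 3

*Number of updates.* Fix the current $w$ and its eigenvectors, and let $\varphi(w')=\sum_{l\le k}\boldsymbol\theta_l^T\mathbf A(w')\boldsymbol\theta_l$. Then $\varphi\le\Phi_k$, with equality at $w$. We have
$$\mathbf A(w')=\mathbf J-ns\,\mathbf J(\mathbf K_{w'}+ns\mathbf I)^{-1}\mathbf J.\tag{S.13}$$
Along the segment from $w$ to $e_j$, the initial derivative of $\varphi$ is therefore $D_j-\sum_iw_iD_i$. The operator norm of $\mathbf K_j-\mathbf K_w$ is at most $n\kappa$, and $\sum_l|\mathbf J\boldsymbol\theta_l|^2\le H$. So the second derivative is at least $-2H\kappa^2/s^2$ throughout the segment.

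If (3.1) fails, the update increases $\Phi_k$ by at least
$$\zeta s-H\kappa^2\zeta^2/s^2=s^4/(4\kappa^2H).$$
Since $0\le\Phi_k\le H$, the bound on the number of updates follows.

For the risk bound, we verify (S.10) and (S.12) in the setting of Steps 1–2 of S.3. Step 4 then applies unchanged.

*Verification of* (S.10). Let $w^0$ be the output of the first ascent. By (S.13) and the operator convexity of the inverse, $\mathbf A$ is concave in the semidefinite order. So $\Phi_n$ is concave, and (3.1) gives $\Phi_n(w')\le\Phi_n(w^0)+s$ for every $w'\in\mathcal W_1$.

Take $w'=(1-\beta)w^0+\beta w^*$ with $\beta=\sqrt{a/H}\le1$. By concavity, $\mathbf A(w')-(1-\beta)\mathbf A(w^0)$ is positive semidefinite. Its trace is at most $s+\beta H$, so
$$\Phi_r(w')\le\Phi_r(w^0)+s+\beta H.$$
Since $w'\ge\beta w^*$, (S.7) and (S.8) give $\Phi_r(w')\ge\operatorname{tr}M-Ca/\beta$. Hence
$$\Phi_r(w^0)\ge\operatorname{tr}M-C\sqrt{aH}.$$
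The second ascent only increases $\Phi_r$. Thus the final $w$ satisfies (S.10) when $c_0$ and $\varepsilon_0$ are small.

*Verification of* (S.12). At the final $w$, put $R_l(g)=\Gamma_n(\hat f_l,g)-\hat\mu_l\Sigma_n(\hat f_l,g)$. Since $\hat\mu_l>0$, we have $\mathbf J\boldsymbol\theta_l=\boldsymbol\theta_l$. Hence $\mathbf K_w\mathbf c_l=\boldsymbol\theta_l-ns\mathbf c_l$ and $\mathbf J\mathbf K_w\mathbf c_l=\hat\mu_l\boldsymbol\theta_l$. It follows from (2.2) that
$$R_l(g)=s(n\hat\mu_l)^{1/2}\mathbf c_l^T\tilde{\mathbf g}.$$
For $g\in\mathcal H_j$, the reproducing property now gives $|R_l(g)|\le(sD_j)^{1/2}\|g\|_{\mathcal H_j}$. Also,
$$\sum_jw_jD_j=s\sum_l\hat\mu_l\|\hat f_l\|_w^2\le z_2^2.$$
By (3.1), $\max_jD_j\le z_2^2+s\le Cz^2$. Using (2.1) with $\tau=1$, we obtain $|R_l(g)|\le Cz\sqrt s\,\Omega(g)$ on all of $\mathcal H$.

In particular, $|R_l(\hat f_l-G_l)|\le C\varepsilon z$ by (S.6). With (S.11) and $\Sigma_n(V,G)=0$, this gives
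$$\hat\mu_ls\|\hat f_l\|_w^2=R_l(\hat f_l)\le\Gamma_n(G_l,G_l)-\hat\mu_l\Sigma_n(G_l,G_l)+C\varepsilon z.$$
Summing over $l\le r$ and using $\hat\mu_l\ge\nu_r-\gamma/4$ proves (S.12). ∎

### S.5. Proof of Theorem 2

The packings below are of the kind used in regression by Yuan and Zhou (2016). Constants in this proof do not depend on $\gamma$.

Let $\chi_{jk}$ be the eigenfunctions of $Cov(K_j(\cdot,X))$, scaled to unit variance. By independence they are $\Sigma$-orthonormal. For fixed $j$ they are orthogonal in $\mathcal H_j$, with $\|\chi_{jk}\|_{\mathcal H_j}^2\le Lk^d$.

Take a set $\mathcal I$ of $N$ pairs $(j,k)$ with $k>r$, an integer $1\le D\le N/4$, and the family $\Theta$ of S.1. For $\omega\in\Theta$, put
$$\xi_\omega=\beta\sum_{(j,k)\in\omega}\chi_{jk},\qquad\beta^2=\frac{\log(N/D)}{9n}.$$
We claim that if $\Omega(\xi_\omega)\le C$ for all $\omega$, then the minimax risk is at least $cD\log(N/D)/n$.

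Under this hypothesis, $\beta^2D=\|\xi_\omega\|^2\le C$. Let $g_1,\dots,g_r$ be the centered versions of $\chi_{11}+\xi_\omega,\chi_{12},\dots,\chi_{1r}$. They are bounded by a constant $b\ge1$ that does not depend on $\omega$. Define $P_\omega$ by
$$P_\omega\{Y=(l,\pm1)\mid X\}=\frac1{2r}\Big\{1\pm\frac{g_l(X)}{2b}\Big\},\qquad l=1,\dots,r.$$
Then $Y$ is uniform on $2r$ values, and
$$\Gamma(g,g')=\frac1{4b^2r}\sum_l\Sigma(g_l,g)\Sigma(g_l,g').$$
So (C) holds with $f_l=g_l/\|g_l\|$ and $\gamma=1/(4b^2r)$. Since $\|g_l\|\ge1$, $P_\omega$ belongs to $\mathcal P(R,\gamma)$ for a constant $R$.

Let $\omega\ne\omega'$. The first directions under $P_\omega$ and $P_{\omega'}$ have a covariance $\varrho\in[0,1]$, and both are orthogonal to the other directions. Hence
$$\ell(F_\omega,F_{\omega'})\ge1-\varrho^2\ge1-\varrho=\frac{\|\xi_\omega-\xi_{\omega'}\|^2}{2(1+\beta^2D)}\ge c\beta^2D.$$
All conditional probabilities are at least $1/(4r)$. Bounding the Kullback–Leibler divergence of one observation by the chi-squared divergence,
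$$KL(P_\omega^n,P_{\omega'}^n)\le\frac{n\|\xi_\omega-\xi_{\omega'}\|^2}{2b^2r}\le n\beta^2D\le\tfrac12\log|\Theta|.$$
Since $\ell^{1/2}$ is a pseudometric, the testing bound of S.1, applied to the $F_\omega$ nearest to the estimator, proves the claim.

We apply the claim twice. First, for an integer $1\le k\le\min(p,p_0)$, let
$$m=\lceil(nk^{-2/\tau})^{1/(d+1)}\rceil,\qquad\mathcal I=\{(j,r+i):j\le k,\ 1\le i\le4m\},\qquad D=km.$$
Here $nk^{-2/\tau}\ge1$. Each of the $k$ components of $\xi_\omega$ has squared RKHS norm at most $Cm^{d+1}/n\le Ck^{-2/\tau}$, so $\Omega(\xi_\omega)\le C$. The risk is therefore at least
$$ckm/n\ge c\,k^{(d-1/q)/(d+1)}n^{-d/(d+1)}.$$
The choices $k=1$ and $k=\lfloor\min(p,p_0)\rfloor$ prove the theorem for $p\le8p_0$.

Second, for $p>8p_0$, let $\mathcal I=\{(j,r+1):j\le p\}$ and $D=\lceil(n/u)^{\tau/2}\rceil$. Since $1\le u\le n$, we have $D\le2(n/u)^{\tau/2}\le2p_0\le p/4$ and $cu\le\log(p/D)\le2u$. Therefore $\Omega(\xi_\omega)\le CD^{1/\tau}\beta\le C$, and the risk is at least
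$$cDu/n\ge c(u/n)^{1/(1+q)}.$$
Together with the first construction at $k=1$, this completes the proof. ∎
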